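# Learning Balls of Strings from Text by Keeping Two Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ball of strings for the edit distance is called good when its radius is at most the length of its centre. De la Higuera, Janodet and Tantini proved that the good balls are identifiable in the limit from positive examples with polynomial update time, polynomially many mind changes and prediction errors, and polynomial characteristic samples. We give a short, self-contained proof of this theorem. The Learner reads its guess off two records: the length of a shortest example, and a longest example with as many leading $a$'s as possible. The proof needs neither longest common subsequences nor a certificate of minimality, and its characteristic samples have at most two strings.

## 1 Introduction

In identification in the limit [1], a Learner reads an endless sequence of examples and must eventually settle on a correct grammar. Efficiency can be measured in several ways: by the number of wrong predictions [2], by the number of changes of hypothesis [3], or by the amount of data that forces convergence [4].

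De la Higuera, Janodet and Tantini [5] compared these criteria on finite automata and on balls of strings for the edit distance [6]. Their central positive result [5, Theorem 6] is that the good balls meet all three criteria when the examples are positive. This contrasts with learning from labelled examples, where the number of prediction errors cannot be polynomially bounded.

The only earlier proof that we know of is theirs. Their Learner searches the data for a *minimality fingerprint*, a triple of strings subject to six conditions. One condition is that two strings have a unique longest common subsequence. There may be exponentially many such subsequences, so the test relies on Greenberg's LCS-graph [7]. The mind changes are then bounded through a further property, stated in [5] without detailed proof: a fingerprint determines the unique ball of least radius containing the data.

We show that the Learner need not certify its guesses at all. Rank the strings by length, and then by their number of leading $a$'s. A ball may contain exponentially many strings, but a good ball has only polynomially many ranks. Moreover, the top rank in the ball of centre $o$ and radius $r$ is held by $a^ro$ alone. So the best example seen so far changes rarely and ends up spelling out the centre. This replaces the fingerprints, the LCS-graph and the minimality property.

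Several ingredients are borrowed. From [5] we keep the use of $a^ro$ and of a shortest string as characteristic data, the recovery of the radius from the extreme lengths, the fallback on a large "junk" ball, and the bounding of errors by mind changes. The longest strings of a ball were also used by Becerra-Bonache *et al.* [8] to find its centre with correction queries. Our contribution is the ranking and the count that it allows.

Section 2 fixes the notation. Section 3 proves the theorem and then treats labelled examples. Section 4 compares the two proofs.

## 2 Definitions

Let $\Sigma$ be a finite nonempty alphabet, and fix a letter $a\in\Sigma$. The empty string is $\lambda$, and $|x|$ is the length of $x$. We write $v\preceq x$ when $v$ is a *subsequence* of $x$, that is, when $v$ can be obtained from $x$ by deleting letters.

The *edit distance* $d(x,y)$ is the least number of insertions, deletions and substitutions of single letters that turn $x$ into $y$. Dynamic programming computes it in quadratic time [9]. The *ball* of centre $o\in\Sigma^\star$ and radius $r\in\mathbb N$ is
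$$B_r(o)=\{x\in\Sigma^\star : d(o,x)\le r\}.$$
It is *good* if $r\le|o|$, and $\mathcal{GB}(\Sigma)$ denotes the class of good balls. The grammar of $B_r(o)$ is the pair $G=(o,r)$. Its size is $\|G\|=|o|+\log r$, with $\log 0$ read as $0$. In particular $\|G\|\ge|o|$.

We use two immediate facts.

**(F1)** If $x\in B_r(o)$, then $|o|-r\le|x|\le|o|+r$. If moreover $|x|=|o|+r$, then $o\preceq x$. Indeed, an operation changes the length by at most one, and gaining $r$ letters in at most $r$ operations requires all of them to be insertions.

**(F2)** If $|x|\le|u|$, then $x\in B_{|u|}(u)$. Indeed, one can delete $|u|-|x|$ letters of $u$ and substitute the others as needed.

## 3 Polynomial identification in the limit

A *text* for a language $L$ is an infinite sequence $\boldsymbol f$ that lists exactly the strings of $L$, with repetitions allowed. An *informant* lists all the strings of $\Sigma^\star$, labelled $+$ or $-$ according to their membership in $L$. We write $\boldsymbol f_n$ for the initial segment $\boldsymbol f(0),\dots,\boldsymbol f(n)$. The criteria below are those of [5].

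**Definition 1.** An algorithm $\mathfrak A$ *identifies $\mathcal{GB}(\Sigma)$ in the limit* if, on every presentation $\boldsymbol f$ of every good ball, the hypotheses $\mathfrak A(\boldsymbol f_n)$ are eventually constant and correct. It has *polynomial update time* if it computes $\mathfrak A(\boldsymbol f_n)$ in time polynomial in the size of $\boldsymbol f_n$.

**Definition 2.** Suppose that $\mathfrak A$ has both properties. It works

- in MC *polynomial time* if the number of *mind changes*, the times $n$ with $\mathfrak A(\boldsymbol f_n)\ne\mathfrak A(\boldsymbol f_{n-1})$, is bounded by a polynomial in the size of the target;
- in IPE *polynomial time* if the same holds for the *implicit prediction errors*, the times $n$ at which $\mathfrak A(\boldsymbol f_{n-1})$ misclassifies $\boldsymbol f(n)$;
- in CS *polynomial time* if every target has a *characteristic sample* of polynomial total length. This is a set of examples such that $\mathfrak A$ returns one and the same correct grammar on this set and on every $\boldsymbol f_n$ that contains it.

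### 3.1 Polynomial identification from text

We prove the following statement.

**Theorem 1 ([5, Theorem 6]).** *$\mathcal{GB}(\Sigma)$ is identifiable in the limit from text in (1) MC polynomial time, (2) IPE polynomial time and (3) CS polynomial time.*

Let $\rho(x)$ be the number of $a$'s at the beginning of $x$. The *rank* of $x$ is the pair $(|x|,\rho(x))$. Ranks are compared lexicographically.

**Lemma 1.** *The string $a^ro$ is the only string of maximum rank in $B_r(o)$.*

*Proof.* It belongs to the ball, by $r$ insertions. Let $x\in B_r(o)$ have rank at least that of $a^ro$. By (F1), $|x|=|o|+r$ and $o\preceq x$. Write $o=a^kv$, where $v$ does not begin with $a$. Then $\rho(x)\ge r+k$, so $x=a^{r+k}y$ with $|y|=|v|$. Since $v\preceq x$ and $v$ does not begin with $a$, we have $v\preceq y$. Hence $y=v$ and $x=a^ro$. □

The Learner simply acts as if it had already seen this string and a shortest one.

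**Algorithm 1: Identification of good balls from two records.**

```
Data: the examples f(0), ..., f(n)
u ← the earliest example of maximum rank
m ← the minimum length of an example
s ← ⌊(|u| − m)/2⌋
c ← u without its first s letters
if all the examples lie in B_s(c) then output (c, s)
else output (u, |u|)
```

For instance, take the target $B_1(ba)$ and a text beginning with $bab,\ b,\ baa,\ aba$. The outputs are $(bab,0)$, $(ab,1)$, $(bab,3)$ and $(ba,1)$.

*Proof of Theorem 1.* Both possible outputs are good balls, since $2s\le|u|$ gives $s\le|c|$. The output always contains all the examples, by the test or by (F2). An update takes one scan of the data and one edit distance per example, so the update time is polynomial. Let $B_r(o)$ be the target, with $r\le|o|$.

*Claim (3).* Let $w$ be the prefix of $o$ of length $|o|-r$. It belongs to the target, by $r$ deletions. Suppose that the examples include $a^ro$ and $w$. Then $u=a^ro$ by Lemma 1, and $m=|o|-r$ by (F1). So $(c,s)=(o,r)$ and the test succeeds. Thus $\{a^ro,w\}$ is a characteristic sample, of total length at most $2|o|$. Every text eventually contains it, so the algorithm identifies the target in the limit.

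*Claim (1).* Call a *stage* a maximal interval of time during which $u$ and $m$ are constant. By (F1), the length of an example takes at most $2r+1$ values, and $\rho$ takes at most $2|o|+1$ values. The string $u$ changes only when its rank increases, and $m$ can only decrease. So there are at most
$$(2r+1)(2|o|+1)+2r$$
stages. Within a stage, the two possible outputs are fixed, and once the test has failed it keeps failing. There is therefore at most one mind change on entering a stage and at most one inside it. The total is less than $4(2r+1)(|o|+1)$, which is $\mathcal O(\|G\|^2)$.

*Claim (2).* If the new example is outside the previous hypothesis, then the hypothesis changes, because the new one contains that example. So every prediction error is a mind change, and the same bound applies. □

The proof is now complete. We add two remarks on its bounds.

**Remark 1 (two strings are necessary when $r\ge1$).** A Learner with characteristic samples must answer $\{x\}$ on the single example $x$, since the characteristic sample of $B_0(x)$ is contained in $\{x\}$. No ball of positive radius can therefore have a characteristic sample with fewer than two strings.

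**Remark 2 (a linear bound).** Theorem 1 asks only for polynomial bounds, but the argument in [5] gives the figure of $4r$ mind changes. Under the assumption $|\Sigma|\ge2$ made there, Lemma 1 recovers this figure too. Fix a letter $b\ne a$. Let the Learner *accept* and output $(c,s)$ only if the test succeeds and, in addition, $|u|-m=2s$, $u=a^sc$ and $b^sc$ is an example. Otherwise let it output the junk ball $(a^{|u|},|u|)$. Every output still contains the data, and $\{a^ro,b^ro,w\}$ is a characteristic sample.

Suppose that $(c,s)$ is accepted and that the examples lie in a ball $B_t(e)$. By (F1), $s\le t$, and $s=t$ forces $|c|=|e|$. In that case, name the two letters so that $e$ does not begin with $a$. The example $a^sc$ then has rank at least that of $a^se$, and Lemma 1 gives $c=e$. Hence successive distinct accepted balls have strictly increasing radii, and one of radius $r$ is the target. By Lemma 1 and (F1), an accepted ball is abandoned only when an example falls outside it, so it never returns.

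We can now count as in [5]. The first output is an accepted ball of radius $0$. There are at most $r$ changes to an accepted ball, at most $r$ from an accepted ball to a junk ball, and at most $2r$ between junk balls. This gives at most $4r$ mind changes, and hence at most $4r$ prediction errors.

### 3.2 Polynomial identification from informant

The companion result for labelled examples also has a direct proof.

**Theorem 2 ([5, Theorem 8]).** *Let $|\Sigma|\ge2$, and let the hypotheses be balls. From an informant, $\mathcal{GB}(\Sigma)$ is (1) not identifiable in IPE polynomial time, but is identifiable in (2) MC polynomial time and (3) CS polynomial time.*

*Proof.* (1) We use the classical adversary for singletons [10]. Fix $n\ge1$. Present $(\lambda,-)$, and then, $2^n-1$ times, present the centre of the Learner's current hypothesis with the label $-$. Each of these $2^n-1$ examples causes a prediction error. Some string $z$ of length $n$ has not been presented, so the sequence begins an informant for the good ball $B_0(z)$, whose size is $n$.

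(2) and (3). As in [5], discard the negative examples. Output $(\lambda,0)$ until a positive example arrives, and then run Algorithm 1. This adds at most one mind change, and the characteristic samples are the same strings labelled $+$. □

## 4 Conclusion

The efficient identification of good balls from text rests on one property: a good ball has few ranks, and its top rank belongs to a single string that displays the centre. Nothing has to be proved about the intermediate guesses beyond the fact that they are good balls containing the data. Table 1 summarises the comparison.

**Table 1.** The two proofs of Theorem 1, for a target $B_r(o)$.

| | Proof in [5] | Algorithm 1 |
|---|---|---|
| Finding the centre | Unique longest common subsequence of two examples | Suffix of one example |
| Auxiliary algorithms | Edit distance and LCS-graph | Edit distance |
| Bounding the mind changes | Minimality of fingerprinted balls | Two monotone records |
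| Characteristic sample | At most three strings | At most two strings |
| Mind changes and errors | At most $4r$ | Fewer than $4(2r+1)(\lvert o\rvert+1)$; at most $4r$ for the variant of Remark 2 |
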